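# Connected and disconnected clusters of the Markov Cluster process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Markov Cluster (*MCL*) algorithm clusters a graph by alternating matrix powers with entrywise powers. Van Dongen asked when its clusters induce connected subgraphs, and conjectured that they do if the input is positive semidefinite. This report disproves the conjecture and determines the graphs for which it is true. For the standard parameters, a connected graph has only connected clusters, under all positive semidefinite weightings that lead to an idempotent limit, if and only if it is a path or a complete graph. Any two nonadjacent nodes on a common cycle can form a cluster by themselves.

Moreover, let $H$ be any connected graph, of radius $h$. After attaching $O(k^2(h+1))$ nodes at one node of $H$ and fixing suitable edge weights, every partition of $H$ into at most $k$ classes is obtained from a positive definite input by varying only the loops. This holds for all bounded parameter sequences with inflation bounded away from one from above. The weights used are very uneven, but all examples are stable under small perturbations and carry over to dense unweighted random graphs. All results concern the exact process, without pruning.

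*2020 Mathematics Subject Classification:* 05C50, 15B48, 15B51, 60J10, 62H30.

*Keywords and Phrases:* Graph clustering, Markov Cluster process, connectedness, total positivity, stochastic block model.

## 1. Introduction

The *MCL* algorithm [2] turns a weighted graph into a Markov matrix and applies two operations in turn. Expansion takes a power of the matrix. Inflation takes a power of each entry and renormalizes. The clusters are read off from the limit. Since they are meant to be dense regions of the input graph, the least one would ask is that they be connected. The last question in [2] asks under what conditions this is so.

One obstruction was understood from the start. Walks of even length can join nodes that are not neighbours, and [2, Section 9] exhibits disconnected clusters arising in this way. The remedy proposed there is to add loops, which shifts the spectrum upwards. Van Dongen later conjectured that clusters are always connected if the input is diagonally similar to a positive semidefinite matrix (see [3, 4]).

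This report shows that disconnected clusters arise without any negative eigenvalue, and determines where they can arise. There are three main results.

The first is a classification (Theorem 4). For the standard process, the connected graphs on which the conjecture holds for every weighting are exactly the paths and the complete graphs. The positive half comes from total positivity. It also covers unit interval graphs and log-concave kernels on a line: whenever the process has an idempotent limit, the clusters are intervals. In the negative half, cycles are treated for the standard parameters. All other graphs are treated for every *admissible* process, meaning that the parameters are bounded and the inflation exponents have infimum greater than one.

The second result is that a graph imposes no restriction on its clustering once a small graph is attached to one of its nodes (Theorem 5). For example, attach $O(n)$ suitable nodes to a corner of the $n\times n$ grid. For any admissible process the edge weights can be fixed so that all $2^{n^2}$ two-colourings of the grid, the chessboard among them, are obtained by adjusting the loops. The input is positive definite in each case.

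The third result removes the weights (Theorem 6). If the nodes of any of these examples are replaced by large sets, and the weights by edge probabilities, then with high probability the process converges and clusters the sets as it clustered the nodes. This gives a stochastic block model with four blocks in which the standard process merges two blocks having no edge between them.

Disconnected output is known in practice. The *mcl* program, which prunes its iterands and does not require semidefinite input, has an option for splitting such clusters [5]. Poorly connected clusters produced by several algorithms are studied empirically in [8]. Disconnected clusters were exhibited for random walker segmentation in [1], and for the Louvain method in [9], where they motivated the Leiden algorithm. I know of no earlier resolution of the conjecture. The mathematics closest to this report is the local stability theory of [2, Section 8], on which Lemma 1 and the end of the proof of Theorem 6 are modelled.

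Section 2 fixes terminology and Section 3 works out an example. Section 4 shows how directed examples yield positive definite ones. Sections 5 and 6 prove the classification. Section 7 is about arbitrary partitions and Section 8 about unweighted graphs. The last section lists what remains open.

## 2. Basic terminology

Graphs are finite and simple. Loops and weights are supplied separately.

**Definition 1** A **weighting** of a graph $G$ on $V$ is a symmetric nonnegative matrix $A$ with positive diagonal, whose positive off-diagonal entries correspond exactly to the edges of $G$. The diagonal entries are the **loops**. The **Markov matrix** of $A$ is obtained by dividing each row by its sum.

Stochastic matrices here have row sums one, so they are the transposes of those in [2]. The entry $P(x,y)$ is the flow from $x$ to $y$, and $P(x,S)=\sum_{y\in S}P(x,y)$. The Markov matrix of a positive semidefinite weighting is diagonally similar to a positive semidefinite matrix, so it satisfies the hypothesis of the conjecture.

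**Definition 2** For a probability vector $q$ put $(\Gamma_rq)_i=q_i^r/\sum_jq_j^r$, and let $\Gamma_r$ act on matrices row by row. An ***MCL* process** is given by integers $e_t\ge2$ and reals $r_t>0$. Its iterands on input $P_0$ are
$$P_t=\Gamma_{r_t}\big(P_{t-1}^{\,e_t}\big),\qquad t=1,2,\dots$$
It is **standard** if $e_t=r_t=2$ for all $t$. It is **admissible** if both sequences are bounded and $\inf r_t>1$. A process is applied to a weighting by taking its Markov matrix as input.

**Definition 3** Suppose that $P_t$ converges to an idempotent matrix $L$. A node $z$ is an **attractor** if $L(z,z)>0$. The **clusters** are the sets $\{x:L(x,z)>0\}$ with $z$ an attractor. If $f:V\to V$ satisfies $f\circ f=f$, the stochastic matrix $L_f$ with $L_f(x,f(x))=1$ is called a **simple limit**. Its clusters are the nonempty fibres of $f$.

By [2, Theorem 1], this agrees with the clustering of [2, Definition 12].

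*Miscellaneous notation*

Write $\bar e=\sup e_t$, $E_t=e_1\cdots e_t$ and $R_t=r_1\cdots r_t$, with $E_0=R_0=1$. Each iterand $P_t$ depends continuously on $P_0$ and has the same support as $P_0^{E_t}$. A node is *absorbing* if $P(x,x)=1$. A vector is *homogeneous* if its nonzero entries are equal.

Let $q_1$ be a largest entry of a probability vector $q$, and let $r>1$. The formula $(\Gamma_rq)_1=1/\sum_i(q_i/q_1)^r$ shows that $(\Gamma_rq)_1$ is nondecreasing in $r$ and is at least $q_1$, with equality only for homogeneous $q$. It also gives, for every index $i$ and set $S$,
$$(\Gamma_rq)_1-(\Gamma_rq)_i\ge q_1-q_i,\qquad (\Gamma_rq)(S)\le\big(q(S)/q_1\big)^r. \tag{2.1}$$

## 3. An example on four nodes

Consider the cycle $y,c_1,a,c_2$. With the nodes in the order $y,c_1,c_2,a$, apply the standard process to
$$P_0=\begin{pmatrix}0&1/2&1/2&0\\0&5/6&0&1/6\\0&0&5/6&1/6\\0&0&0&1\end{pmatrix}.$$
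Put
$$\nu_t=\frac{P_t(c_i,a)}{P_t(c_i,c_i)},\qquad \omega_t=\frac{P_t(y,a)}{P_t(y,c_1)+P_t(y,c_2)}.$$
Expansion multiplies both denominators by $1/(1+\nu_t)$. Since the two terms in the second denominator are equal, inflation then gives
$$\nu_{t+1}=(2\nu_t+\nu_t^2)^2,\qquad \omega_{t+1}=2(\omega_t+\nu_t+\omega_t\nu_t)^2. \tag{3.1}$$
The first values, rounded, are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\nu_t$ | .200 | .194 | .180 | .155 | .111 | .055 |
| $\omega_t$ | 0 | .080 | .167 | .285 | .468 | .797 |

The sequence $\nu_t$ decreases to zero. The sequence $\omega_t$ tends to infinity, because $\omega_5>1/2$ and $\omega_{t+1}\ge2\omega_t^2$. The clusters are $\{c_1\}$, $\{c_2\}$ and the disconnected set $\{y,a\}$.

The cause is the factor $2$ in (3.1). The flow from $y$ is divided at $c_1,c_2$ and reunited at $a$, and inflation favours the reunited part. So $y$ passes over two nodes that both become attractors. The example is directed, but the next section shows that this does not matter.

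## 4. From directed to positive definite input

The first lemma says that a small lead in a row is decisive once the undecided mass is smaller still.

**Lemma 1** *Fix an admissible process and an integer $k$. There is a $\kappa>0$ with the following property. Let $f\circ f=f$, and let the image $Z$ of $f$ have $k$ elements. Suppose that $0<\gamma\le1$, that $\varepsilon\le\kappa\gamma$, and that some iterand $P$ satisfies*
$$P(x,V\setminus Z)\le\varepsilon,\qquad P(z,z)\ge1-\varepsilon,\qquad P(x,f(x))-P(x,z)\ge\gamma\ \text{ if }z\ne f(x) \tag{4.1}$$
*for all $x\in V$ and $z\in Z$. Then the process converges to $L_f$. Consequently, the inputs that converge to $L_f$ form an open set of stochastic matrices.*

**Proof** Let $Q=P^e$ be the next expansion. Its rows are averages of rows of $P$, so $Q(x,V\setminus Z)\le\varepsilon$. Also $Q(z,z)\ge1-\bar e\varepsilon$. The positions of a random walk after one step and after $e$ steps differ with probability at most $\bar e\varepsilon$. Hence the entries of $Q$ and $P$ differ by at most $\bar e\varepsilon$.

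For small $\kappa$, the entry $Q(x,f(x))$ is therefore the largest in its row and is at least $1/(2k)$. By (2.1), the next iterand satisfies (4.1) with $\gamma-2\bar e\varepsilon$ in place of $\gamma$, and with $(2k\bar e\varepsilon)^r\le\varepsilon/2$ in place of $\varepsilon$. Repeating this, after $s$ iterations (4.1) holds with error $2^{-s}\varepsilon$ and lead at least $\gamma-4\bar e\varepsilon\ge\gamma/2$.

For $z\ne f(x)$ in $Z$, let $\rho_s$ be the ratio of the entries $(x,z)$ and $(x,f(x))$ at that time. After expansion the ratio is at most $1-\gamma/2$, and also at most $\rho_s+O(2^{-s})$. Thus
$$\rho_{s+1}\le(1-\gamma/2)^{\inf r_t-1}\big(\rho_s+O(2^{-s})\big),$$
so $\rho_s\to0$. This proves convergence.

If an input converges to $L_f$, some iterand satisfies (4.1) strictly with $\gamma=1/2$ and $\varepsilon=\kappa/2$. By continuity the same is true of nearby inputs. ∎

**Definition 4** A stochastic matrix $P$ is **layered** on $G$ if its off-diagonal flow uses only edges of $G$, and $V$ has an ordered partition $B_1,\dots,B_m$ such that

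i) no flow goes from a block to an earlier block;

ii) each block is a single node, or a pair $\{x,y\}$ with $0<P(x,y)P(y,x)\le P(x,x)P(y,y)$.

**Lemma 2** *Suppose that $P$ is layered on $G$ and that an admissible process takes $P$ to $L_f$. Then it takes a nonempty open set of positive definite weightings of $G$ to $L_f$.*

**Proof** Choose any numbers $\beta_x>0$ with $\beta_xP(x,y)=\beta_yP(y,x)$ within each block. For large $s$, put $\pi_x=\beta_xs^i$ when $x\in B_i$. Define a weighting by
$$A(x,x)=\pi_x\big(P(x,x)+s^{-1/4}\big),\qquad A(x,y)=\max\{\pi_xP(x,y),\pi_yP(y,x)\}+s^{-1} \tag{4.2}$$
for edges $xy$. Then $A(x,y)/\pi_x\to P(x,y)$ for all $x,y$ as $s\to\infty$. So the Markov matrix of $A$ tends to $P$.

In the matrix with entries $A(x,y)/\sqrt{\pi_x\pi_y}$, each diagonal block has least eigenvalue at least $s^{-1/4}-O(s^{-2})$. All other entries are $O(s^{-1/2})$. Hence $A$ is positive definite for all large $s$, and Lemma 1 finishes the proof. ∎

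## 5. Inputs with connected clusters

**Definition 5** A nonnegative matrix $P$ on a linearly ordered set is **totally nonnegative of order two**, or $TN_2$, if
$$P(x,y)P(x',y')\ge P(x,y')P(x',y)\qquad\text{for }x<x',\ y<y'.$$

The closure properties and examples used in this section are classical [6].

**Theorem 1** *If the input of any MCL process is $TN_2$, then so is every iterand. If the process converges to an idempotent matrix, every cluster is an interval.*

**Proof** The property is preserved by matrix products, by the Cauchy–Binet formula. It is also preserved by positive entrywise powers, by scaling of rows and by limits.

Let $L$ be the limit and $z$ an attractor. Suppose that $x<y<x'$ and that $L(x,z)$ and $L(x',z)$ are positive. Choose $w$ with $L(y,w)>0$. If $w<z$, then
$$L(x,w)L(y,z)\ge L(x,z)L(y,w)>0.$$
If $w>z$, then
$$L(y,z)L(x',w)\ge L(y,w)L(x',z)>0.$$
In these cases, and trivially if $w=z$, it follows that $L(y,z)>0$. ∎

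*Paths.* A positive semidefinite weighting of a path is $TN_2$. Indeed, in a tridiagonal matrix the right side of the inequality in Definition 5 vanishes unless $y=x$ and $y'=x'=x+1$, and in that case the minor is principal. The same observation shows that nonnegative bidiagonal matrices are $TN_2$.

*Points on a line.* Let $s_1\le\dots\le s_n$ and $A(x,y)=g(s_x-s_y)$, where $g$ is even and log-concave with $g(0)>0$. Log-concavity makes $A$ a $TN_2$ matrix. If the underlying graph is connected, consecutive points are adjacent, so intervals are connected. This covers the Gaussian and Laplace kernels. Taking $g$ to be the indicator of $[-1,1]$, it covers connected unit interval graphs with loops of weight one.

## 6. The classification

Two constructions are needed. The first uses a node at which flow is almost equally divided. The balance shifts with time, so a neighbour whose flow arrives one step later makes the opposite choice.

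**Theorem 2** *Suppose that a node $c$ of $G$ has distinct neighbours $u,a,b$, where $u$ and $a$ are not adjacent. For every admissible process there is a nonempty open set of positive definite weightings of $G$ that converge to a simple limit in which $\{u,a\}$ is a cluster.*

**Proof** Put $e=e_1$, let $\eta>0$ be small, and put $\delta=(2e-3)\eta/4$. Define
$$\begin{gathered}
P(u,c)=1,\qquad P(a,c)=\eta,\qquad P(a,a)=1-\eta,\\
P(c,c)=\eta,\qquad P(c,a)=\tfrac12(1-\eta)(1+\delta),\qquad P(c,b)=\tfrac12(1-\eta)(1-\delta),
\end{gathered}$$
and make all other nodes absorbing. This matrix is layered, with first blocks $\{u\},\{c,a\},\{b\}$.

For fixed $m\ge1$ we have $P^m(c,c)=O(\eta)$ and $P^m(c,a)=\frac12+O(\eta)$. The difference $D_m=P^m(c,a)-P^m(c,b)$ satisfies
$$D_1=(1-\eta)\delta,\qquad D_{m+1}=D_m-\eta P^m(c,a)+(1-\eta)\delta P^m(c,c).$$
Hence $D_m=\delta-(m-1)\eta/2+O(\eta^2)$. In particular,
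$$D_{e-1}=\eta/4+O(\eta^2),\qquad D_e=-\eta/4+O(\eta^2).$$

Row $u$ of $P^e$ equals row $c$ of $P^{e-1}$. So in $P^e$ the node $a$ leads in row $u$ and the node $b$ leads in row $c$, each by at least $\eta/5$. Let $f(u)=a$ and $f(c)=b$, and let $f$ fix the other nodes. By (2.1), the first iterand satisfies (4.1) with $\gamma=\eta/5$ and $\varepsilon=O(\eta^{r_1})=o(\eta)$. Lemmas 1 and 2 apply. ∎

The second construction extends the example of Section 3. The two nodes may be arbitrarily far apart.

**Theorem 3** *Let $y$ and $a$ be nonadjacent nodes on a common cycle of $G$. For the standard process there is a nonempty open set of positive definite weightings of $G$ that converge to a simple limit in which $\{y,a\}$ is a cluster.*

**Proof** The cycle consists of two paths from $y$ to $a$. Let $c_1,c_2$ be their last nodes before $a$. Define $P_0$ as follows.

- The node $y$ sends flow $q$ into the first path and $1-q$ into the second.
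- Each $c_i$ keeps $1/(1+\nu_0)$ and sends the rest to $a$.
- Every other interior node of the paths sends all its flow to its successor.
- The remaining nodes, including $a$, are absorbing.

This matrix is layered. Fix $t_0$ such that $2^{t_0}$ exceeds the length of the cycle. For $t\ge t_0$, the rows of the nodes on the cycle are supported on $\{c_1,c_2,a\}$.

Define $\nu_t$ and $\omega_t$ as in Section 3. The first recursion in (3.1) holds for all $t$. Its positive fixed point $\nu^*$ solves $\nu(2+\nu)^2=1$, so $\nu^*>1/5$.

First take $\nu_0=\nu^*$. The difference $P_{t_0}(y,c_1)-P_{t_0}(y,c_2)$ is negative for $q=0$ and positive for $q=1$. Choose $q$ so that it vanishes. The two entries then remain equal, so the second recursion in (3.1) holds for $t\ge t_0$. It gives $\omega_{t_0+1}>0$ and
$$\omega_{t+1}\ge2(\omega_t+\nu^*)^2\ge8\nu^*\omega_t\ge\tfrac85\omega_t.$$
Hence $P_{t_1}(y,a)>3/4$ for some $t_1$.

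Now lower $\nu_0$ so slightly that this inequality persists. Since $a$ is absorbing, expansion does not decrease the odds $P_t(y,a)/(1-P_t(y,a))$, and inflation at least squares them. Therefore $P_t(y,a)\to1$. On the other hand $\nu_t\to0$, because $\nu_0<\nu^*$.

It remains to consider a node $x$ between $y$ and $c_i$. No flow leaves the $i$th path with $y$ deleted, and $P_0$ is bidiagonal on that set. Theorem 1 gives $P_t(x,a)\le\nu_tP_t(x,c_i)$, so $P_t(x,c_i)\to1$. The limit is simple and has $\{y,a\}$ as a cluster. Apply Lemma 2. ∎

**Theorem 4** *For a connected graph $G$ the following are equivalent.*

*i) $G$ is a path or a complete graph.*

*ii) Whenever any MCL process takes a positive semidefinite weighting of $G$ to an idempotent limit, all clusters induce connected subgraphs.*

*iii) Whenever the standard process takes a positive definite weighting of $G$ to a simple limit, all clusters induce connected subgraphs.*

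*If $G$ is not a cycle, the standard process in iii) may be replaced by any one admissible process.*

**Proof** Statement ii) is trivial for complete graphs and follows from Section 5 for paths. It implies iii).

Suppose that i) fails. If all degrees are at most two, $G$ is a cycle of length at least four, and Theorem 3 applies.

Otherwise some node of degree at least three has two nonadjacent neighbours. To see this, suppose not, and take a node $c$ of degree at least three. Together with its neighbours it forms a clique. Each of these neighbours then has degree at least three, so all of its other neighbours are adjacent to $c$. By connectedness the clique is all of $G$, a contradiction. Thus Theorem 2 applies. ∎

## 7. Every partition occurs

**Theorem 5** *Fix an admissible process and $k\ge2$. Let $H$ be a connected graph in which every node is within distance $h$ of the node $o$. There is a graph $G$, obtained by adding at most $5\bar e^2k^2(h+1)$ nodes that are joined to $H$ only at $o$, with the following property.*

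*For every $\varepsilon>0$, the edge weights of $G$ and the loops at the new nodes can be fixed so that, for every map $\chi:V(H)\to\{1,\dots,k\}$, there is a choice of loops on $H$ for which*

*i) the weighting is positive definite;*

*ii) each loop on $H$ is less than $\varepsilon$ times the total weight at its node;*

*iii) the process converges to a simple limit with clusters $C_1,\dots,C_k$, where $C_a\cap V(H)=\chi^{-1}(a)$.*

By Theorem 4 the added nodes cannot in general be omitted.

The idea is to drain $H$ through $o$ into $k$ legs, one for each cluster. A loop makes a small part of the flow lag behind. At a prescribed time inflation penalizes each leg for certain lags. The weight of the loop determines which lag matters most, and hence which leg wins.

**Proof** *The graph.* Put $J=2k(h+1)$. Let $T$ be least such that $E_{T-1}>J$, and put $\Lambda=E_T+1$. Then $2J<E_T\le\bar e^2J$.

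Each of the $k$ legs has levels $1,\dots,\Lambda$. The last level of leg $a$ is a single node $z_a$. Every other level has a first and a second node. Consecutive levels are completely joined, and $o$ is joined to level $1$ of each leg. This adds $k(2E_T+1)\le5\bar e^2k^2(h+1)$ nodes.

*The flow.* Let $d(x)$ be the distance from $x\in V(H)$ to $o$, and fix a tree of shortest paths rooted at $o$. For small $\theta>0$ put
$$j_x=k\,d(x)+\chi(x),\qquad p_x=\theta^{\,2(J-j_x)/R_T}.$$
Then $d(x)\le j_x\le J/2$, and $p_y\le p_x$ whenever $y$ is an ancestor of $x$. In $P_0$ the node $x$ keeps $p_x$ and sends the rest to its parent. The root instead divides the rest equally over the first nodes of level $1$.

The nodes $z_a$ are absorbing. Every other node of a leg sends $1-\eta$ to the first node of the next level and $\eta$ to the second. Here $\eta$ depends on the leg and the receiving level. In leg $a$, level $E_T-j$ has
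$$\eta=\theta^{(J-j)^2/R_{T-1}}\qquad\text{if }0\le j\le J/2\text{ and }j\not\equiv a\pmod k.$$
Call these levels *split*. All other levels have $\eta=0$. Split levels lie beyond level $E_{T-1}$, because $E_T-J/2>E_{T-1}$.

Below, $\asymp$ denotes equality up to positive factors that stay bounded above and below as $\theta\to0$.

*Rows in the legs.* By induction on $t$, a node at level $i$ sends all its flow in $P_t$ to level $\min(i+E_t,\Lambda)$ of its own leg. This flow is divided in the ratio
$$(1-\eta)^{R_t}:\eta^{R_t}, \tag{7.1}$$
where $\eta$ belongs to the receiving level.

*Rows in $H$.* Give $x\in V(H)$ the level $-d(x)$. In $P_t$ and in $P_{t-1}^{e_t}$, say that flow from $x$ has *lag* $\ell$ if it arrives at level $E_t-d(x)-\ell$. I claim that for $t\le T$ and $0\le\ell\le E_t$,
$$\text{the flow of lag $\ell$ in row $x$ of $P_t$ is}\ \asymp p_x^{\ell R_t}. \tag{7.2}$$

This is clear for $t=0$. Assume it for $t-1$, and consider $e_t$ steps of $P_{t-1}$ starting at $x$. Their lags add up. Each step starts at $x$, at an ancestor of $x$, or in a leg, and a step of the last kind has no lag. So the flow of total lag $\ell$ is $O(p_x^{\ell R_{t-1}})$.

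For the matching lower bound, stay at $x$ for $\lfloor\ell/E_{t-1}\rfloor$ steps, incur the remaining lag in the next step, and incur none afterwards. Thus the flow of lag $\ell$ after expansion is $\asymp p_x^{\ell R_{t-1}}$. Inflation raises these orders to the power $r_t$, and its normalizing sum is $\asymp1$. This proves (7.2).

For $t<T$ the rows in $H$ do not reach a split level. By the same induction they are symmetric in the $k$ legs.

*The decisive iteration.* Fix $x\in V(H)$, and write $d=d(x)$ and $r=r_T$. Let $q_\ell\asymp p_x^{\ell R_{T-1}}$ be the flow of lag $\ell$ in row $x$ of $P_{T-1}^{e_T}$. Steps starting in $H$ are symmetric in the legs, and steps starting in a leg advance by exactly $E_{T-1}$ levels. So flow of lag $\ell$ that has left $H$ gives exactly $q_\ell/k$ to each leg.

A split level can only be reached by a step that starts in a leg. At level $E_T-j$, the flow is therefore divided as in (7.1) with $t=T-1$, into fractions $1-\zeta$ and $\zeta\asymp\theta^{(J-j)^2}$. The division multiplies the sum of the $r$th powers at that level by $1-w_j$, where
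$$w_j=1-(1-\zeta)^r-\zeta^r\asymp\theta^{(J-j)^2}.$$
Here $r>1$ is used. Consequently the total flow from $x$ to leg $a$ in $P_T$ is
$$\mu_a=\mu-\sigma\sum_{\substack{d\le j\le J/2\\ j\not\equiv a\ (\mathrm{mod}\ k)}}q_{j-d}^{\,r}\,w_j, \tag{7.3}$$
where $\mu$ and $\sigma\asymp1$ do not depend on $a$.

The term with index $j$ has the order of $\theta$ raised to the power
$$2(J-j_x)(j-d)+(J-j)^2=B+(j-j_x)^2,$$
where $B=(J-d)^2-(j_x-d)^2\le J^2$. So the term $j=j_x$ dominates all the others. It is absent from (7.3) precisely when $a=\chi(x)$. Thus there is a $c>0$ such that, for small $\theta$,
$$\mu_{\chi(x)}-\mu_a\ge c\,\theta^{J^2}\qquad(a\ne\chi(x)).$$

Flow that is still in $H$ has lag at least $E_T-h>3J/2$. By (7.2) and $2(J-j_x)\ge J$, its total is $O(\theta^{3J^2/2})$.

*The limit.* In $P_T$, every node of leg $a$ sends all its flow to $z_a$. The next expansion therefore has entry $\mu_a+O(\theta^{3J^2/2})$ at $(x,z_a)$. Let $f$ map leg $a$ and $\chi^{-1}(a)$ to $z_a$. By (2.1), $P_{T+1}$ satisfies (4.1) with lead $\frac c2\theta^{J^2}$ and error $O(\theta^{3J^2/2})$. By Lemma 1 the process converges to $L_f$ if $\theta$ is small. Fix one $\theta$ that works for all of the finitely many maps $\chi$ and makes every $p_x$ less than $\varepsilon/2$.

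*The weights.* Ordering the nodes by level shows that $P_0$ is layered on $G$, with singleton blocks. In (4.2), take $\beta_x=1/(1-p_x)$ on $H$ and $\beta_x=1$ on the legs. Then only the loops on $H$ depend on $\chi$. By the proof of Lemma 2, one sufficiently large $s$ gives i)–iii) for all $\chi$. ∎

**Remark** Fix a distance $D$, and let $H$ be a complete binary tree on $n$ nodes. A number of colours depending only on $D$ suffices to give different colours to any two nodes within distance $D$. Theorem 5 then yields positive definite weightings of graphs of bounded degree in which all but $O_D(\log n)$ nodes have no other member of their cluster within distance $D$. The number of clusters stays bounded as $n$ grows.

## 8. Unweighted graphs

Let $A$ be a weighting on a set $V$ of $n$ nodes, scaled to have entries at most one. Let $G_N$ be the random simple graph on $V\times\{1,\dots,N\}$ in which distinct nodes $u,v$ are joined independently with probability $A(\bar u,\bar v)$. Here $\bar u\in V$ denotes the block containing $u$. Write $G_N+cI$ for the adjacency matrix with loops of weight $c$.

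**Theorem 6** *Suppose that an admissible process takes $A$ to a simple limit $L_f$. Fix $K$, and let $0<c_N\le K\sqrt N$. With probability tending to one, the process takes $G_N+c_NI$ to an idempotent limit with homogeneous rows, whose clusters are the sets $C\times\{1,\dots,N\}$ with $C$ a cluster of $L_f$.*

*If $A$ is positive semidefinite and $K$ is large enough, then $G_N+K\sqrt N\,I$ is positive definite with probability tending to one.*

Thus the examples of Sections 6 and 7 have unweighted versions, both with unit loops and with loops that make the input positive definite.

**Proof** The adjacency matrix differs from $A\otimes\mathbf 1\mathbf 1^{\mathsf T}$ by a bounded diagonal matrix plus a symmetric matrix with independent, centred, bounded entries above the diagonal. The latter has norm $O(\sqrt N)$ with probability tending to one [10, Section 4.4]. This proves the last assertion.

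For the first, let $P_t$ and $X_t$ be the iterands of $A$ and of $G_N+c_NI$. Put $\delta=N^{-1/3}$. By Hoeffding's inequality, with probability tending to one the following hold for all $u\ne v$ and all blocks $y$:

- $u$ has $(1+O(\delta))NA(\bar u,y)$ neighbours in $y$;
- $u$ and $v$ have $(1+O(\delta))NA(\bar u,y)A(y,\bar v)$ common neighbours in $y$.

The rest of the proof uses only these estimates.

*The large process follows the small one.* Say that $X$ *matches* $P$ with error $\epsilon$ if every $X(u,v)$ is within a factor $\exp(\pm\epsilon)$ of $P(\bar u,\bar v)/N$. Say that it *nearly matches* $P$ if this holds with error $O(\delta)$ for $u\ne v$, and the diagonal entries are $O(1/N)$.

The estimates show that $X_0^2$ nearly matches $P_0^2$. Indeed, off the diagonal the loops contribute $O(N^{-3/2})$, and only where $A(\bar u,\bar v)>0$. The diagonal entries are $O((N+c_N^2)/N^2)$.

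Next, $\sum_{\bar w=y}X_0(w,v)=(1+O(\delta))P_0(y,\bar v)$. In the sum $\sum_wX_0^m(u,w)X_0(w,v)$, the exceptional term $w=u$ is again $O(N^{-3/2})$ and occurs only where $A(\bar u,\bar v)>0$. By induction, $X_0^{e_1}$ nearly matches $P_0^{e_1}$. The diagonal contributes a fraction $O(1/N)$ to the normalizing sum in inflation, so $X_1$ nearly matches $P_1$.

In $X_1^{e_2}$, the terms with a diagonal factor contribute $O(N^{-2})$ to an entry, and only where $P_1^{e_2}$ is positive. Hence $X_2$ matches $P_2$ with error $O(\delta)$. Each later iteration multiplies the error by at most $2e_tr_t$.

By (2.1), the quantity $\epsilon_t=\max_x(1-P_t(x,f(x)))$ eventually satisfies $\epsilon_{t+1}\le(2\bar e\epsilon_t)^{r_{t+1}}$. So there is a $\tau=O(\log\log N)$, with $\tau\ge2$, such that $\epsilon_t\le N^{-4}$ for $t\ge\tau$. For $\tau\le t\le\tau+4$ and large $N$, the matrix $X_t$ matches $P_t$ with error at most $N^{-1/4}$.

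*Rows in one cluster merge.* Fix a cluster $C$ of $L_f$, and let $U$ be the block of its attractor. Among the rows $u$ of $X_t$ with $\bar u\in C$, let $\lambda_t$ be the largest mass outside $U$, and let $\Delta_t$ be the largest $\ell^1$ distance between two rows. Then $\Delta_\tau=O(N^{-1/4})$, and $\lambda_t\le2N^{-4}$ for $\tau\le t\le\tau+4$.

The difference of rows $u$ and $v$ of $X_t^2$ is
$$\sum_w\big(X_t(u,w)-X_t(v,w)\big)\big(X_t(w,\cdot)-X_t(u,\cdot)\big).$$
Its norm is at most $\Delta_t^2+4\lambda_t$. Further multiplication by $X_t$ does not increase the norm.

The derivative of $\Gamma_r$ at $q$ has $\ell^1$ operator norm at most $2r\max_iq_i^{r-1}/\sum_iq_i^r$. This is $O(N)$ for all probability vectors of length $nN$. It is $O(1)$ for those with entries at most $2/N$. The second bound applies to the four iterations after $\tau$, and gives $\Delta_{t+1}=O(\Delta_t^2+\lambda_t)$. Hence $\Delta_{\tau+4}=O(N^{-4})$.

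From then on use the first bound. After expansion a row has mass at most $\bar e\lambda_t$ outside $U$. As long as this is at most $1/2$, the sum of its $r$th powers is at least $2^{-r}N^{1-r}$. With $r=r_{t+1}$ this gives
$$\lambda_{t+1}\le N^{r-1}(2\bar e\lambda_t)^r,\qquad \Delta_{t+1}=O\big(N(\Delta_t^2+\lambda_t)\big).$$
For large $N$, induction yields
$$\lambda_{\tau+4+s}\le2N^{-4}2^{-s},\qquad\Delta_{\tau+4+s}\le N^{-2}2^{-s}\qquad(s\ge0).$$

*The common row converges.* Fix $N$, and let $\mu_t=X_t(u,\cdot)$ with $\bar u\in C$. Expansion moves this row by at most $\Delta_t+2\bar e\lambda_t$. So $\mu_{t+1}$ differs from $\Gamma_{r_{t+1}}\mu_t$ by a summable error.

Inflation never decreases the largest entry. The gains in that entry due to inflation are therefore summable too. Since $\inf r_t>1$, every limit point of $\mu_t$ is homogeneous. Homogeneous probability vectors are fixed by inflation, so $\mu_{t+1}-\mu_t\to0$. There are finitely many such vectors, so $\mu_t$ converges.

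The limit is supported on $U$ and is the same for all $u$ with $\bar u\in C$. The limit matrix is thus idempotent and has the stated clusters. ∎

**Remark** In the experiments of [2, Section 9], several attractors share a cluster only when graph automorphisms relate them. The proof above shows that this is not a general law either.

Take a Latin square of large order $m$ without nontrivial symmetries; almost all are such [7]. Join two cells if they differ in row, column and symbol. The largest independent sets are the rows, columns and symbol classes, so the graph has no nontrivial automorphism. It is strongly regular with least eigenvalue $2-m$, so loops of weight $m$ make it positive definite.

The two estimates in the proof hold with $A=(1)$ and $N=m^2$. Any admissible process therefore converges to a matrix with equal rows. By strong regularity the iterands are linear combinations of $I$, the adjacency matrix and the all-one matrix, so they are symmetric. The limit is uniform, and all $m^2$ nodes are attractors of one cluster.

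## 9. Conclusions and further research

A nonnegative spectrum removes the effect of parity, but it does not make clusters connected. Inflation also reacts to differences in arrival time, and to flow that divides and reunites. Under the standard process, one of these effects can disconnect a cluster on every connected graph other than a path or a complete graph. Total nonnegativity of order two, on the other hand, is preserved by both expansion and inflation and forces clusters to be intervals.

The weighted examples use weights of very different sizes, and the unweighted examples are dense. They show which guarantees are impossible, but not how often disconnected clusters occur in applications.

*Questions*

- For which constant parameters other than the standard ones can a positive definite weighting of a cycle have a disconnected cluster?
- If the degrees and the ratios between weights are bounded, is the distance between the components of a cluster bounded?
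- How many added nodes are needed in Theorem 5, as a function of $k$ and $h$?
- Does the standard process converge for every $TN_2$ weighting?
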